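# Private Information Retrieval Over Gaussian MAC: A Higher Rate and the $(\log M)/M$ Term of the High-SNR Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In [1], Elimelech, Shmuel and Cohen showed that $N$ non-colluding servers of power $P$ support private information retrieval (PIR) over the unit-gain Gaussian multiple access channel (MAC) at rate $\frac12\log^+(\frac12+\lfloor N/2\rfloor^2P)$, for any number $M$ of messages. We give a perfectly private scheme that improves this rate, wherever it is positive, for all $N\ge3$ and $M\ge2$. We also prove a converse for every $N$. Together they show that the one-round capacity is
$$\frac12\log\Big(1+\frac{N^2P}{4}\Big)+\frac{N-2}{N-1}\cdot\frac{\log M}{2M}+O\Big(\frac1M+\frac1{N^2P}\Big),$$
with an absolute implied constant. At high SNR, a finite library therefore yields a gain of order $(\log M)/M$ exactly when there are at least three servers. We also find the coefficient of this term for every fixed vector of nonzero fading gains. For unit gains and $N\to\infty$, we determine the capacity within $0.07$ bit for all fixed $M$ and $P$. As in earlier work, upload is not counted. Our queries are exponentially long in the block length.

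**Index Terms:** Private information retrieval, multiple access channel, Marton coding, soft covering, converse bounds.

## I. Improved Theorems

The lattice scheme of Shmuel and Cohen [2], as corrected in [1, Theorem 1], has rate
$$\frac12\log^+\Big(\frac12+\Big\lfloor \frac N2\Big\rfloor^2P\Big).\tag{1}$$
It is within one bit (even $N$) or two bits (odd $N$) of the capacity without privacy. Unequal gains are treated in [1, Theorem 2] and [3].

Recently, Elimelech and Cohen [4] proved a converse for two servers that uses the privacy constraint. As $P\to\infty$, their bound exceeds (1) by $\frac12\log(1+\frac1M)+\frac1{2M}\log(1+M)$, and they leave the high-power capacity of a finite library open. We settle its term of order $(\log M)/M$ for every $N$. Two servers obtain none of the term $\frac{\log M}{2M}$, and $N$ servers obtain exactly the fraction $\frac{N-2}{N-1}$ of it.

Two changes lead to this result. The first concerns the scheme. Each answer is correlated with one codeword from each of $M$ binned codebooks, and these codewords are chosen jointly, as in Marton's broadcast code [5]. The servers share only the codebook of the requested message, and everything else cancels in the channel. The binning and the cancellation draw on wiretap coding [6] and artificial noise [7].

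The second change concerns the converse. We take from [4] the idea of giving the user a noisy copy of an answer. We then use the conditioning argument of Sun and Jafar [8] to limit how much of that copy can describe individual messages.

The model is as follows. Each of $N\ge2$ servers stores $M\ge2$ independent messages $W=(W_1,\dots,W_M)$, uniform on $\mathbb F_p^L$. The request $\theta$ is uniform. The request, the queries $Q_1,\dots,Q_N$ and the user's private randomness are jointly independent of $W$. Server $j$ sends a function $\mathbf x_j\in\mathbb R^n$ of $(Q_j,W)$ with $\mathbb E\|\mathbf x_j\|^2\le nP$, and the user receives
$$\mathbf y=\sum_{j=1}^N h_j\mathbf x_j+\mathbf z,\qquad \mathbf z\sim\mathcal N(0,I_n).$$
The gains are fixed and known to the user. Privacy means $I(\theta;Q_j,\mathbf x_j,W)=0$ for each $j$. Equivalently, the law of $Q_j$ does not depend on the request.

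The capacity $C_{PIR}$ is the supremum of the rates $(L\log p)/n$ attainable with vanishing error probability. Write $\mathsf C(u)=\frac12\log(1+u)$. All gains equal $1$ in the statements before Theorem 3.

**Theorem 1:** *Let $0\le\rho<1$, $a=1+(M-1)\rho$, $0<x<a/M$ and $b=(M-1)x(1-\rho)/(1-x)$. Then*
$$C_{PIR}\ge\frac12\log\big((1+N^2Px)(1-\rho)\big)+\frac{\log(a-b)+(N-2)\log\big(a+\frac b{N-1}\big)}{2(N-1)(M-1)}.\tag{2}$$
*In particular, $x=\rho=\frac12$ gives*
$$C_{PIR}\ge\frac12\log\Big(\frac12+\frac{N^2P}4\Big)+\frac{N-2}{2(N-1)(M-1)}\log\Big(1+\frac{N(M-1)}{2(N-1)}\Big).\tag{3}$$

Compared with (1), the floor has disappeared and there is a second term, which is positive for all $N\ge3$. For $N=4$ and $M=10$ it exceeds $0.1$ bit. For $M\le3$, or at low power, the signed-query scheme of [3], [4] can still be better. Appendix A describes our scheme, and Appendix B computes its rate.

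To measure the remaining gap, we use the following upper bound.

**Lemma 1:** *For $t>0$ and an integer $0\le k\le M$, put $\beta_k=(1-N^{-k})/(N-1)$. Then*
$$C_{PIR}\le\frac{(M-k)\,\mathsf C\big(\tfrac14N^2P(1+t)\big)+\beta_k\,\mathsf C(NPt)+\mathsf C(1/t)}{M-k+\beta_k}.$$

The next theorem is our main result.

**Theorem 2:** *There is an absolute constant $c$ such that, for all $N\ge2$, $M\ge2$ and $P>0$,*
$$\left|C_{PIR}-\mathsf C\Big(\frac{N^2P}4\Big)-\frac{N-2}{N-1}\cdot\frac{\log M}{2M}\right|\le c\Big(\frac1M+\frac1{N^2P}\Big).$$

Appendix C proves both statements. For $N\ge3$, the new term dominates the remainder when $M$ is large and $N^2P\ge M$. For $N=2$, the theorem shows that the logarithmic term in the bound of [4] is not attainable. It does not give the exact high-power capacity for a fixed $M$, nor the coefficient of $1/M$ for a fixed $N$. With many servers we can say more.

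**Lemma 2:** *Fix $M\ge2$ and $P>0$. As $N\to\infty$, every limit point of $C_{PIR}-\frac12\log(N^2P/4)$ lies in $[\delta_M^-,\delta_M^+]$, where*
$$\delta_M^-=\log\frac{2M}{2M-1}+\frac{1}{2(M-1)}\log\frac{M^2}{2M-1},\qquad \delta_M^+=\mathsf C\Big(\frac1M\Big)+\frac{\mathsf C(M)}M .$$
*This interval is shorter than $0.07$ bit. Moreover, as $M\to\infty$, all these limit points equal $\frac{\log(eM/2)}{2M}+o(1/M)$.*

For example, with two messages and many servers, (2) exceeds (1) by $0.62$ bit, and no scheme exceeds (1) by more than $0.69$ bit. The proof is in Appendix D.

The fading result [1, Theorem 2] can be sharpened in the same way.

**Theorem 3:** *Fix gains $0<|h_1|\le\dots\le|h_N|$, and put $H=\sum_j|h_j|$. If $|h_N|<H/2$, then*
$$C_{PIR}=\mathsf C\Big(\frac{H^2P}4\Big)+(1-\beta)\frac{\log M}{2M}+O\Big(\frac1M+\frac1P\Big),\qquad \beta=\min_{2\le s\le N}\frac{|h_1|+\dots+|h_s|}{(s-1)H}.\tag{4}$$
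*If $|h_N|\ge H/2$, then*
$$C_{PIR}=\mathsf C\big((H-|h_N|)^2P\big)+O\Big(\frac1M+\frac1P\Big).$$
*The implied constants depend only on the gains.*

Thus a dominant server removes the logarithmic term, while weak servers can increase its coefficient. The gains $(1,1,4,4)$ give $1-\beta=4/5$, against $2/3$ for four equal gains. The proof is in Appendix E.

## Appendix A: The Scheme Explained

The proofs use natural logarithms. We allow arbitrary nonzero gains and put $g_j=|h_j|/H$ and $G=H^2P$. If $\mathbf x_j=\operatorname{sgn}(h_j)\sqrt P\,\mathbf f_j$, then
$$\mathbf y=\sqrt G\,\mathbf s+\mathbf z,\qquad \mathbf s=\sum_jg_j\mathbf f_j .$$
For unit gains, $g_j=1/N$ and $G=N^2P$.

**Definition 1 (Bins):** Fix $r>0$ and $K=\lceil e^{nr}\rceil$. A *random bin* is a list of $K$ independent $\mathcal N(0,I_n)$ vectors. To *plant* a vector is to write it over a uniformly chosen entry of a fresh random bin.

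We need a multivariate soft-covering lemma. It is of a standard type (see [9], [10]), and we include a proof.

**Lemma 3:** *Let $(V,(U_b)_{b\in\mathcal B})$ be a centered Gaussian vector in which each $U_b$ has variance $1$. The vector $V$ may be empty. Suppose that $\det\operatorname{Cov}(U_A\mid V)>e^{-2r|A|}$ for every nonempty $A\subseteq\mathcal B$. Let $(\mathbf v,(\mathbf u_b))$ consist of $n$ independent copies, and plant each $\mathbf u_b$ in its own bin. Then the joint law of $\mathbf v$ and the bins is within total variation $o(1)$ of the product law, in which the bins are independent random bins, independent of $\mathbf v$.*

*Proof:* Let $\mathcal L_A=p(\mathbf u_A\mid\mathbf v)/\prod_{b\in A}p(\mathbf u_b)$, with $\mathcal L_\emptyset=1$. By the law of large numbers, $\frac1n\ln\mathcal L_A\to-\frac12\ln\det\operatorname{Cov}(U_A\mid V)$. Hence, for some $\eta>0$, the event
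$$\mathcal E=\{\mathcal L_A\le e^{n(r|A|-\eta)}\text{ for all }A\neq\emptyset\}$$
has probability tending to $1$.

The density $\mathcal Z$ of the planted law with respect to the product law is the average of $\mathcal L_{\mathcal B}$ over all selections of one entry from each bin. Let $\mathcal Z'\le\mathcal Z$ be the corresponding average of $\mathcal L_{\mathcal B}1_{\mathcal E}$. Under the product law, $\mathbb E\mathcal Z=1$ and $\mathbb E\mathcal Z'\to1$.

At most a fraction $K^{-|A|}$ of the pairs of selections agree exactly on $A$. For such a pair, drop the second indicator and integrate over the entries used only by the second selection. This turns its factor into $\mathcal L_A$, which the first indicator bounds. Therefore $\mathbb E\mathcal Z'^2\le1+2^{|\mathcal B|}e^{-n\eta}$. It follows that $\mathcal Z'\to1$ in $L^2$ and $\mathcal Z\to1$ in $L^1$. ∎

**Definition 2 (Design):** A *design* consists of numbers $0\le\rho_j<1$ and $0<x_j<(1+(M-1)\rho_j)/M$, together with a centered Gaussian vector $(D_1,\dots,D_N)$ that has unit variances and satisfies
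$$\sum_jg_j\sqrt{1-x_j}\,D_j=0.$$

Given a design, let $\mu_j$ be the centered Gaussian law of $(U_1,\dots,U_M,F)$ with unit variances, $\operatorname{Cov}(U_m,U_{m'})=\rho_j$ for $m\ne m'$, and $\operatorname{Cov}(U_m,F)=\sqrt{x_j}$. The bound on $x_j$ makes this covariance positive definite.

For a request $i$, take $U\sim\mathcal N(0,1)$ independent of $(D_j)$, and set
$$U_{j,i}=U,\qquad F_j=\sqrt{x_j}\,U+\sqrt{1-x_j}\,D_j .$$
Independently for each $j$, draw $(U_{j,m})_{m\ne i}$ from $\mu_j$ conditioned on $(U_i,F)=(U,F_j)$. Then $(U_{j,1},\dots,U_{j,M},F_j)$ has law $\mu_j$ for every $i$, and
$$\sum_jg_jF_j=\alpha U,\qquad \alpha=\sum_jg_j\sqrt{x_j}.\tag{5}$$

**Lemma 4:** *Let $r>0$. Suppose that, for every $j$ and every nonempty $A\subseteq\{(l,m):l\ne j,\ m\ne i\}$,*
$$\det\operatorname{Cov}(U_A\mid U,F_j)>e^{-2r|A|}.\tag{6}$$
*(By symmetry, this condition does not depend on $i$.) Then $C_{PIR}\ge\mathsf C(\alpha^2G)-r$.*

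*Proof:* We first study an auxiliary experiment, whose law we denote by $\mathbb P$. Take $n$ independent copies of the variables above. Plant $\mathbf u$ and each $\mathbf u_{j,m}$, $m\ne i$, in separate bins. Let $\mathbf B$ be the collection of all bins. Let $\mathbf B_j$ be the ordered list of the $M$ bins that contain $\mathbf u_{j,1},\dots,\mathbf u_{j,M}$. Let $\mathbb P_0$ be the law of independent random bins.

Let $\nu_j(\cdot\mid\mathbf B_j)$ be the conditional law of $\mathbf f_j$ given $\mathbf B_j$. This kernel is determined by $\mu_j$, so it does not depend on $i$. The conditional laws used here are finite mixtures given explicitly by Bayes' rule.

We apply Lemma 3 twice. First take $V=(U_{j,1},\dots,U_{j,M},F_j)$. For the variables of the other servers, conditioning on $V$ is the same as conditioning on $(U,F_j)$. By (6), the bins outside $\mathbf B_j$ are asymptotically independent random bins, independent of $(\mathbf B_j,\mathbf f_j)$.

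Next take $V$ empty, and consider any $s$ of the variables $U_{j,1},\dots,U_{j,M}$. By exchangeability, we may assume that $U$ is one of them. Their covariance determinant is then $\det\operatorname{Cov}(U_A\mid U)$ with $|A|=s-1$. Further conditioning can only decrease it, so (6) for another server shows that it exceeds $e^{-2rs}$. Hence $\mathbf B_j$ is also asymptotically a list of independent random bins.

Combining the two applications gives
$$\big\|\mathbb P(\mathbf B,\mathbf f_j)-\mathbb P_0(\mathbf B)\,\nu_j(\mathbf f_j\mid\mathbf B_j)\big\|_{TV}\to0\qquad\text{for every }j.\tag{7}$$

*Queries.* A codebook consists of an independent random bin for each element of $\mathbb F_p^L$. The user draws independent codebooks $\mathcal C$ and $\mathcal C_{j,m}$, $m\ne i$, and sets $\mathcal C_{j,i}=\mathcal C$ for all $j$. Each possible library $w=(w_1,\dots,w_M)$ selects bin $w_m$ of every $\mathcal C_{j,m}$. The selected collection $\mathbf B(w)$ has law $\mathbb P_0$.

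Given the codebooks, the user performs two steps independently for every $w$.

1. Draw $(\mathbf u(w),\tilde{\mathbf f}_1(w),\dots,\tilde{\mathbf f}_N(w))$ from the $\mathbb P$-conditional law of $(\mathbf u,\mathbf f_1,\dots,\mathbf f_N)$ given $\mathbf B=\mathbf B(w)$.
2. For each $j$, use a maximal coupling to replace $\tilde{\mathbf f}_j(w)$ by a vector $\mathbf f_j(w)$ whose law given the codebooks is exactly $\nu_j(\cdot\mid\mathbf B_j(w))$.

Fix $P'<P$. The query $Q_j$ is the table of the vectors $\operatorname{sgn}(h_j)\sqrt{P'}\,\mathbf f_j(w)$, with every vector of squared norm above $nP$ replaced by zero. The server transmits the entry indexed by $W$. Thus every transmitted vector meets the power constraint.

*Privacy.* Given all codebooks, the table $(\mathbf f_j(w))_w$ has law $\prod_w\nu_j(\cdot\mid\mathbf B_j(w))$. This law involves only $\mathcal C_{j,1},\dots,\mathcal C_{j,M}$, which are $M$ independent codebooks for every request. Hence the law of $Q_j$ is exactly the same for all $i$.

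*Decoding.* Fix $w$. By (7), $\mathbb P(\mathbf B)$ and $\mathbb P_0(\mathbf B)$ are at distance $o(1)$. So the joint law of $\mathbf B(w)$ and the outcome of step 1 is within $o(1)$ of $\mathbb P$. Using (7) again, step 2 changes some vector with probability $o(1)$. Truncation also has probability $o(1)$, since $\mathbf f_j\sim\mathcal N(0,I_n)$ under $\mathbb P$.

By (5), up to total variation $o(1)$, the user receives
$$\mathbf y=\alpha H\sqrt{P'}\,\mathbf u+\mathbf z .$$
Here $\mathbf u\sim\mathcal N(0,I_n)$ lies in bin $w_i$ of $\mathcal C$ and is independent of the other bins of $\mathcal C$. Those bins contain fewer than $p^LK$ codewords. For messages of rate $R$, joint typicality decoding therefore finds $w_i$ with vanishing error probability if $R+r<\mathsf C(\alpha^2H^2P')$. The error bound is uniform in $w$. Let $P'\uparrow P$. ∎

*Remark:* Rounding the table entries toward zero on a fine grid makes the queries finite. It preserves privacy and changes the law of $\mathbf y$ arbitrarily little.

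One table can also serve any number of packets of a long message. If the packet error probability is at most $\epsilon$ for every $w$, then by Markov's inequality an outer code of relative distance $3\sqrt\epsilon$ fails with probability at most $\sqrt\epsilon$. Such codes exist with rate tending to $1$ as $\epsilon\to0$. So the upload is negligible for sufficiently long messages.

## Appendix B: Proof for Theorem 1

Take $x_j=x$ and $\rho_j=\rho$, and let the $D_j$ have pairwise correlation $-1/(N-1)$. Their sum is zero, so this is a design. Note that $a-b=(a-Mx)/(1-x)>0$.

Fix $j$. We first compute the determinant in (6) for the full set $A_0$, which has $(N-1)(M-1)$ elements.

For each $l$, the $M-1$ variables $U_{l,m}-\rho U$, $m\ne i$, are independent of $U$. Their covariance matrix is $(1-\rho)(I+\rho\mathbf 1\mathbf 1^T)$, and each has covariance $(1-\rho)\sqrt{x/(1-x)}$ with $D_l$. Pass to an orthonormal basis whose first vector is parallel to $\mathbf 1$. The last $M-2$ coordinates have variance $1-\rho$ and are independent of all the remaining variables. The first coordinate equals
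$$\sqrt{1-\rho}\,\big(\sqrt b\,D_l+\sqrt{a-b}\,E_l\big),$$
where the $E_l$ are independent standard Gaussians, independent of $(U,D_1,\dots,D_N)$.

The matrix $\operatorname{Cov}((D_l)_{l\ne j}\mid D_j)$ has the eigenvalue $0$ once and the eigenvalue $N/(N-1)$ with multiplicity $N-2$. Hence
$$\det\operatorname{Cov}(U_{A_0}\mid U,F_j)=(1-\rho)^{(N-1)(M-1)}(a-b)\Big(a+\frac b{N-1}\Big)^{N-2}.\tag{8}$$

It remains to show that $A_0$ gives the strongest condition. The function $\varphi(A)=\ln\det\operatorname{Cov}(U_A\mid U,F_j)$ is submodular, because entropy is. Put $r_0=\max_{A\ne\emptyset}\{-\varphi(A)/(2|A|)\}\ge0$. Then $\varphi(A)+2r_0|A|$ is submodular and nonnegative, so its zeros are closed under unions.

The union of all zeros is nonempty. It is invariant under permutations of the servers $l\ne j$ and of the indices $m\ne i$, so it equals $A_0$. Thus $r_0=-\varphi(A_0)/(2|A_0|)$. Lemma 4 with $r\downarrow r_0$, together with (8), gives (2).

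For $x=\rho=\frac12$ we have $a=(M+1)/2$ and $b=(M-1)/2$, which gives (3). ∎

## Appendix C: Proof for Lemma 1 and Theorem 2 - Gap From the Capacity

We again allow arbitrary nonzero gains. Consider any private scheme with error probability $P_e$, and put
$$R_n=\frac{(1-P_e)L\ln p-\ln2}{n}.$$
It suffices to bound $R_n$. Let $\mathsf Q$ denote the request, all queries and the user's randomness. Fano's inequality gives $nR_n\le I(W_\theta;\mathbf y\mid\mathsf Q)$.

Define noisy copies of the normalized answers by
$$\mathbf t_j=\mathbf f_j+\sqrt t\,\mathbf z_j,$$
where the $\mathbf z_j$ are fresh independent $\mathcal N(0,I_n)$ vectors. Put $\Lambda=\mathsf C(1/t)$.

The law of $(W,\mathbf t_j)$ given $\mathsf Q$ depends only on $Q_j$. By privacy, $I(W;\mathbf t_j\mid W_{\mathcal M},\mathsf Q,\theta=i)$ is therefore the same for all $i$, for every set $\mathcal M$ of message indices. Let $\psi_j(k)$ be $1/n$ times its average over the sets of size $M-k$. Then $\psi_j(0)=0$, and the power constraint gives $\psi_j(M)\le\Lambda$.

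By the chain rule, $d_j(k)=\psi_j(k)-\psi_j(k-1)$ is the average of $\frac1nI(W_i;\mathbf t_j\mid W_{\mathcal M},\mathsf Q,\theta=i)$ over $|\mathcal M|=M-k$ and $i\notin\mathcal M$. Since the messages are independent, this information can only increase when $\mathcal M$ grows. So $d_j(k)$ is nonnegative and nonincreasing in $k$, and
$$k\,d_j(k)\le\Lambda,\qquad (M-k)\,d_j(M)\le\Lambda-\psi_j(k).\tag{9}$$

### A. A genie inequality

Let $1\le k\le M$, let $\mathcal J$ be a set of servers not containing $j$, and let $c_l$ be real numbers. We claim that
$$R_n\le d_j(k)+\sum_{l\in\mathcal J}\psi_l(k)+\mathsf C\Big(\frac Gn\,\mathbb E\Big\|\mathbf s-\sum_{l\in\mathcal J\cup\{j\}}c_l\mathbf t_l\Big\|^2\Big).\tag{10}$$

Choose $\mathcal M$ uniformly among the sets of size $M-k$ that avoid $\theta$, and put $\mathsf V=(\mathsf Q,\mathcal M,W_{\mathcal M})$. Since $W_\theta$ is independent of $\mathsf V$,
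$$nR_n\le I(W_\theta;\mathbf t_j\mid\mathsf V)+I(W_\theta;\mathbf t_{\mathcal J}\mid\mathbf t_j,\mathsf V)+I(W_\theta;\mathbf y\mid\mathbf t_j,\mathbf t_{\mathcal J},\mathsf V).\tag{11}$$
The first term is $nd_j(k)$. Writing $\mathsf h$ for differential entropy, the second is at most
$$\sum_{l\in\mathcal J}\big[\mathsf h(\mathbf t_l\mid\mathsf V)-\mathsf h(\sqrt t\,\mathbf z_l)\big]=n\sum_{l\in\mathcal J}\psi_l(k).$$
The third is at most $\mathsf h(\mathbf y-\sqrt G\sum_lc_l\mathbf t_l)-\mathsf h(\mathbf z)$. The Gaussian maximum-entropy bound now gives (10).

We use (10) in two ways. Put $\bar\psi=\sum_jg_j\psi_j$.

First take $\mathcal J=\emptyset$, $c_j=\frac12$ and $k=M$. Since $\sum_jg_j\mathbf f_j=\mathbf s$ and $\sum_jg_j=1$,
$$\sum_jg_j\big\|\mathbf s-\tfrac12\mathbf f_j\big\|^2=\tfrac14\sum_jg_j\|\mathbf f_j\|^2 .$$
Average (10) with weights $g_j$, and use the concavity of $\mathsf C$ and (9). For every $0\le k\le M$, this gives
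$$(M-k)\Big[R_n-\mathsf C\big(\tfrac14G(1+t)\big)\Big]\le\Lambda-\bar\psi(k).\tag{12}$$

Second, let $\mathcal J$ contain all servers other than $j$, and take $c_l=g_l$. Then
$$R':=R_n-\mathsf C\Big(Gt\sum_lg_l^2\Big)\le d_j(k)+\sum_{l\ne j}\psi_l(k).\tag{13}$$

### B. Proof of Lemma 1

For unit gains, $R'=R_n-\mathsf C(NPt)$. Averaging (13) over $j$ gives $R'\le N\bar\psi(k)-\bar\psi(k-1)$. Since $\beta_0=0$ and $\beta_k=(1+\beta_{k-1})/N$, induction gives $\bar\psi(k)\ge\beta_kR'$. Substitute this into (12) and solve for $R_n$. ∎

### C. Proof of Theorem 2

We prove the upper bound for arbitrary gains, with $\beta\le1$ defined as in (4). Any set of $s$ servers has total weight $\sum g_l\ge\beta(s-1)$. Hence
$$\bar\psi(k)=\int_0^\infty\sum_{l:\,\psi_l(k)>u}g_l\,du\ \ge\ \beta\Big(\sum_l\psi_l(k)-\max_l\psi_l(k)\Big)\ \ge\ \beta\Big(R'-\frac\Lambda k\Big).$$
The last step uses (9) and (13) at the maximizing index.

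Take $t=1/M$ and $k=\lceil\log_2M\rceil$. Then $\Lambda\le\frac12\ln M+\frac14$, $\Lambda\le k$ and $M-k\ge M/3$. We may assume $R_n\ge\mathsf C(G/4)$, since otherwise there is nothing to prove. Then
$$R'\ge\mathsf C(G/4)-\mathsf C(G/M)\ge\frac12\ln\frac{M/4}{1+M/G}\ge\frac12\ln M-\ln2-\frac M{2G}.$$
Substituting into (12) gives
$$R_n\le\mathsf C(G/4)+\frac1{2M}+\frac1{M-k}\Big(\frac{1-\beta}2\ln M+2+\frac M{2G}\Big).$$
We have $\frac1{M-k}\le\frac1M+\frac{3k}{M^2}$, and $k(\ln M)/M$ is bounded. Therefore
$$C_{PIR}\le\mathsf C(G/4)+(1-\beta)\frac{\ln M}{2M}+O\Big(\frac1M+\frac1G\Big),\tag{14}$$
with an absolute constant. For unit gains, $\beta=1/(N-1)$.

For the lower bound, the first term of (3) is at least $\mathsf C(G/4)-1/G$. The second term is at least $\frac{N-2}{N-1}\cdot\frac{\ln(M/2)}{2M}$. ∎

## Appendix D: Proof for Lemma 2 - Many Servers

In (2), take $\rho=\frac{M-1}{2M-1}$, so that $a=\frac{M^2}{2M-1}$. Let $N\to\infty$, and then let $x\uparrow\frac M{2M-1}$. This gives the lower limit $\delta_M^-$. Lemma 1 with $k=0$ and $t=1/M$ gives the upper limit $\delta_M^+$.

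Since $(M+1)(2M-1)^2\le4M^3$ and $\frac{M^2}{2M-1}\ge\frac M2\ge1$,
$$\delta_M^+-\delta_M^-\le\frac1{2M}\log\Big(2+\frac2M\Big).$$
This is below $0.07$ bit for $M\ge9$. For $M=2,\dots,8$, direct evaluation bounds the difference by $0.067$, $0.066$, $0.060$, $0.054$, $0.049$, $0.045$ and $0.041$ bit, respectively.

We turn to the last assertion. Expanding gives $\delta_M^-=\frac{\ln(eM/2)}{2M}+o(1/M)$. We prove a matching upper bound, uniformly over all $N$ and all $G\ge M$.

Use the notation of Appendix C with $t=1/M$ and $k=\lceil\sqrt M\rceil$. As before, assume $R_n\ge\mathsf C(G/4)$. Let $J$ be an independent uniform server index, and define
$$\bar{\mathbf y}=\frac{\mathbf y}{\sqrt G},\qquad \iota=\frac1nI(\bar{\mathbf y};\mathbf t_J\mid\mathsf V,J),\qquad u=e^{-2\iota},\qquad v=\frac{e^{2\mathsf h(\bar{\mathbf y}\mid\mathsf V)/n}}{2\pi e}.$$
Data processing gives $\iota\le\bar\psi(k)$. Averaging (11) over $j$, with $\mathcal J=\emptyset$, gives
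$$R_n\le\frac\Lambda k+\frac1n\Big[\mathsf h(\bar{\mathbf y}\mid\mathbf t_J,\mathsf V,J)-\mathsf h(\mathbf z/\sqrt G)\Big]=\frac\Lambda k+\frac12\ln(Guv).\tag{15}$$

We now use Talagrand's inequality [11]. It states that a random vector $\mathbf a$ with a density and finite second moment can be coupled with $\boldsymbol\xi\sim\mathcal N(0,I_n)$ so that $\mathbb E\|\mathbf a-\boldsymbol\xi\|^2\le2D(\mathbf a\|\boldsymbol\xi)$. Equivalently,
$$\mathbb E\langle\mathbf a,\boldsymbol\xi\rangle\ge n+\mathsf h(\mathbf a)-\tfrac n2\ln(2\pi e).$$
The coupling can be taken to be the successive quantile transform.

Apply this to $\bar{\mathbf y}/\sqrt v$, conditionally on $\mathsf V$. We obtain a standard Gaussian vector $\boldsymbol\xi$ that is a function of $(\bar{\mathbf y},\mathsf V)$, is independent of $(\mathsf V,J)$, and satisfies $\mathbb E\langle\bar{\mathbf y},\boldsymbol\xi\rangle\ge n\sqrt v$. Averaging over $J$ and applying Cauchy–Schwarz to the channel noise gives
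$$\omega:=\tfrac1n\mathbb E\langle\mathbf t_J,\boldsymbol\xi\rangle=\tfrac1n\mathbb E\langle\mathbf s,\boldsymbol\xi\rangle\ge\sqrt v-G^{-1/2}.$$
On the other hand,
$$n\iota\ge I(\boldsymbol\xi;\mathbf t_J\mid\mathsf V,J)\ge\mathsf h(\boldsymbol\xi)-\mathsf h\Big(\boldsymbol\xi-\frac{\omega\,\mathbf t_J}{1+t}\Big)\ge-\frac n2\ln\Big(1-\frac{\omega^2}{1+t}\Big).$$
Thus $\sqrt v\le\sqrt{(1+t)(1-u)}+G^{-1/2}$. Together with (15), this yields
$$\tfrac12e^{-\Lambda/k}\le\sqrt{uv}\le\sqrt{(1+t)u(1-u)}+M^{-1/2}.$$

As $M\to\infty$, the left side tends to $\frac12$. This forces $u\to\frac12$, so $\bar\psi(k)\ge\frac12\ln2-o(1)$. Finally, (12) gives
$$R_n\le\mathsf C(G/4)+\frac1{2M}+\frac{\ln(M/2)+o(1)}{2(M-k)}=\mathsf C(G/4)+\frac{\ln(eM/2)+o(1)}{2M}.$$
For fixed $M$ and $P$, as $N\to\infty$, we eventually have $G\ge M$, and $\mathsf C(G/4)-\frac12\ln(G/4)\to0$. ∎

## Appendix E: Proof for Theorem 3

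### A. No dominant server

Suppose that $g_N<\frac12$. The upper bound is (14). For the lower bound it suffices to treat large $M$. Indeed, the error bound in Lemma 4 holds for every library, so a scheme for fewer messages is obtained by fixing the extra ones.

Let $s$ attain the minimum in (4). Put $q_l=1/(s-1)$ for $l\le s$ and $q_l=0$ otherwise. Then
$$\sum_lg_lq_l=\beta,\qquad \sum_{l\ne j}q_l\ge1\quad\text{for every }j.$$
Choose
$$x_l=\rho_l=1-\tfrac12M^{-(1-q_l)/(M-1)}\ \ge\ \tfrac12 .$$

We first construct the $D_l$. Consider the cone of positive semidefinite matrices $\Sigma$ with $\Sigma\mathbf 1=0$, and the linear map $\Sigma\mapsto\operatorname{diag}\Sigma$. Positive lengths, each smaller than the sum of the others, are the side lengths of a closed planar polygon. The Gram matrix of its sides lies in the cone. Hence $(g_l^2/2)_l$ is an interior point of the image of the cone.

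A linear map sends the relative interior of a convex set onto the relative interior of its image [12, Theorem 6.6]. So some $\Sigma$ in the cone has diagonal $(g_l^2/2)_l$ and is positive definite on $\mathbf 1^\perp$.

Since the image has interior points, the diagonal map is onto $\mathbb R^N$ from the span of the cone. Also, $x_l\to\frac12$ as $M\to\infty$. For large $M$ there are therefore matrices $\Sigma_M\to\Sigma$ in the cone with diagonal $(g_l^2(1-x_l))_l$. Let $(g_l\sqrt{1-x_l}\,D_l)_l$ have covariance $\Sigma_M$. This defines a design.

Every proper principal submatrix of $\Sigma$ is positive definite. So there is $\lambda\in(0,1]$, depending only on the gains, such that for large $M$ any $N-1$ of the $D_l$ have covariance at least $\lambda I$.

We now check (6). Since $\rho_l=x_l$, we can write, for $m\ne i$,
$$U_{l,m}=x_lU+\sqrt{1-x_l}\,\big(\sqrt{x_l}\,D_l+E_{l,m}\big),$$
with fresh independent standard Gaussians $E_{l,m}$.

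Fix $j$ and $A$. Let $A$ contain $n_l$ variables of server $l$, and put $y_l=n_l/(M-1)\in[0,1]$. With $\Xi=\operatorname{diag}(n_lx_l)_{l\ne j}$ and $\Gamma=\operatorname{Cov}((D_l)_{l\ne j}\mid D_j)$, Sylvester's identity gives
$$\det\operatorname{Cov}(U_A\mid U,F_j)=\det\big(I+\Xi^{1/2}\Gamma\,\Xi^{1/2}\big)\prod_{l\ne j}(1-x_l)^{n_l}.$$

Let $j'\ne j$ minimize $y_l$. Deleting row and column $j'$ cannot increase the determinant on the right. The remaining part of $\Gamma$ is a Schur complement of a matrix that is at least $\lambda I$, so it is at least $\lambda I$ too. That determinant is thus at least $\prod_{l\ne j,j'}(1+\lambda n_l/2)$.

By concavity, $\ln(1+\lambda n_l/2)\ge y_l\ln(\lambda M/2)$. Therefore
$$\ln\det\operatorname{Cov}(U_A\mid U,F_j)\ge-|A|\ln2-\frac{|A|}{M-1}\ln\frac2\lambda+\Big(\sum_{l\ne j}q_ly_l-y_{j'}\Big)\ln M .$$
The last term is nonnegative, because $y_l\ge y_{j'}$ and $\sum_{l\ne j}q_l\ge1$. So (6) holds for every
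$$r>\frac12\ln2+\frac{\ln(2/\lambda)}{2(M-1)}.$$

Finally, $\sqrt{2x_l}=1+(1-q_l)\frac{\ln M}{2M}+O(1/M)$. Hence $\ln(\sqrt2\,\alpha)=(1-\beta)\frac{\ln M}{2M}+O(1/M)$, and Lemma 4 gives
$$C_{PIR}\ge\frac12\ln\frac G4+(1-\beta)\frac{\ln M}{2M}-O\Big(\frac1M\Big).$$
Since $\frac12\ln(G/4)\ge\mathsf C(G/4)-2/G$, this proves (4).

### B. A dominant server

Suppose that $g_N\ge\frac12$. Put $g_0=1-g_N$ and $R_0=\mathsf C(g_0^2G)$.

For the lower bound we group the servers as in [3, Theorem 1]. Servers $1,\dots,N-1$ use the same table, up to the signs of their gains. Server $N$ attenuates its signal to match their total gain. Theorem 1 for two servers then gives
$$C_{PIR}\ge\tfrac12\ln\big(\tfrac12+g_0^2G\big)=R_0-O(1/G).$$

For the upper bound, we may assume $R_n\ge R_0$. We may also assume $g_0^2G\ge1$, since otherwise the remainder absorbs the trivial bound $\mathsf C(G)$. Take $t=1/M$ and $k=\lceil\log_2M\rceil$, and define
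$$\bar{\mathbf f}=\sum_{l<N}\frac{g_l}{g_0}\,\mathbf f_l,\qquad \eta=1-\frac1n\mathbb E\|\bar{\mathbf f}\|^2\in[0,1].$$
The weighted average of $\mathbb E\|\mathbf f_l-\bar{\mathbf f}\|^2$ over $l<N$ is at most $n\eta$. So some $j<N$ satisfies $\mathbb E\|\mathbf f_j-\bar{\mathbf f}\|^2\le n\eta$.

Apply (10) to this $j$, with $\mathcal J=\{N\}$, $c_j=g_0$ and $c_N=g_N$. Since $d_j(k)\le\Lambda/k\le1$, we get $R_0\le1+\psi_N(k)+\mathsf C(G(\eta+t))$. Hence
$$\Lambda-\psi_N(k)\le\frac12\ln(1+M\eta)+\frac M{2G}+O(1).$$

Next apply (10) to server $N$, with $\mathcal J=\emptyset$, $c_N=g_N$ and $M$ in place of $k$. This gives
$$R_n\le d_N(M)+\mathsf C\big(G(g_0^2(1-\eta)+t)\big)\le d_N(M)+R_0+\frac t{2g_0^2}-\frac\eta4 .$$

Combining the last two displays with (9) and $M-k\ge M/3$, we obtain
$$R_n-R_0\le\frac1M\Big[\frac32\ln(1+M\eta)-\frac{M\eta}4\Big]+O\Big(\frac1M+\frac1G\Big).$$
The bracket is bounded above by an absolute constant. ∎

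## References

[1] O. Elimelech, O. Shmuel, and A. Cohen, "Corrections to 'Private information retrieval over Gaussian MAC'," *IEEE Trans. Inf. Theory*, vol. 70, no. 10, pp. 7521–7524, 2024. arXiv:2401.15910.

[2] O. Shmuel and A. Cohen, "Private information retrieval over Gaussian MAC," *IEEE Trans. Inf. Theory*, vol. 67, no. 8, pp. 5404–5419, 2021.

[3] O. Elimelech and A. Cohen, "On PIR and SPIR over Gaussian MAC," *IEEE Trans. Commun.*, vol. 73, no. 12, pp. 14124–14136, 2025.

[4] O. Elimelech and A. Cohen, "The price of privacy over Gaussian multiple-access channels," arXiv:2612.33000, 2026.

[5] K. Marton, "A coding theorem for the discrete memoryless broadcast channel," *IEEE Trans. Inf. Theory*, vol. 25, no. 3, 1979.

[6] A. D. Wyner, "The wire-tap channel," *Bell Syst. Tech. J.*, vol. 54, no. 8, 1975.

[7] S. Goel and R. Negi, "Guaranteeing secrecy using artificial noise," *IEEE Trans. Wireless Commun.*, vol. 7, no. 6, 2008.

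[8] H. Sun and S. A. Jafar, "The capacity of private information retrieval," *IEEE Trans. Inf. Theory*, vol. 63, no. 7, pp. 4075–4088, 2017.

[9] P. Cuff, "Distributed channel synthesis," *IEEE Trans. Inf. Theory*, vol. 59, no. 11, 2013.

[10] M. H. Yassaee, M. R. Aref, and A. Gohari, "A technique for deriving one-shot achievability results in network information theory," in *Proc. IEEE Int. Symp. Inf. Theory*, 2013.

[11] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, vol. 6, no. 3, 1996.

[12] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.
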